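# Empirical Estimates in Optimization Problems Convex in the Random Factor: Tails, Dimension and Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a stochastic program is usually estimated from an independent sample of size $N$. We study the largest expected error of this estimate over all programs whose cost is convex and Lipschitz in an $s$-dimensional random factor, with any number of decision variables. Two-stage linear programs with fixed recourse are the main example.

For $s\ne3$ we bound this error by an explicit functional of the distribution tails. The bound is attained, up to a constant, for every tail profile and every $N$. In the critical dimension four the worst-case rate is exactly $N^{-1/2}(\log N)^{1/2}$ under a moment of order $r>2$, and exactly $N^{-1/2}(\log N)^{3/4}$ under a second moment. We find the exact worst-case order for all $s$ and all $r>1$ except $(s,r)=(3,2)$, where a factor $\sqrt{\log\log N}$ remains open. Finite variance guarantees the rate $N^{-1/2}$ if and only if $s\le2$.

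**Keywords:** Stochastic programming, empirical estimates, convergence rate, heavy tails, convex functions, Legendre transform, optimal transport.

**JEL classification:** C44
**AMS classification:** 90C15, 60G15, 62G30

## 1. Introduction

A decision maker who minimizes an expected cost rarely knows the distribution that defines it. Let $\xi$ be a random vector in $\mathbb R^s$ with distribution function $F$, law $P_F$ and finite mean. For a nonempty set $X\subset\mathbb R^n$, the problem of finding
$$\varphi(F)=\inf\{\mathbb E_Fg_0(x,\xi)\mid x\in X\}$$
is then replaced by that of finding $\varphi(F^N)$, where $F^N$ is an empirical distribution function.

Houda and Kaňková [11] asked how the resulting error depends on the tails of $F$, when quantitative regularity is required of $g_0(x,z)$ in $z$ only. They sought the relation between finite moments and the rate, and suggested a connection with the domain of attraction of the normal law. We study these questions under the following assumptions.

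**A.1** For every $x\in X$, the function $g_0(x,\cdot)$ is convex and 1-Lipschitz on $\mathbb R^s$, and $\varphi(F)$ is finite.

**A.2** $F^N$ is determined by an independent sample $\xi^1,\dots,\xi^N$ from $F$.

After scaling, A.1 covers two-stage linear programs with fixed complete recourse and bounded $X$, whose right-hand side and technology matrix are affine in $\xi$. It also covers the minimization of conditional value-at-risk over a bounded set of portfolios. We study
$$e_N(F)=\sup\ \mathbb E\,|\varphi(F)-\varphi(F^N)|,$$
where the supremum is over all $n$, $X$ and $g_0$ satisfying A.1.

Theorem 15 bounds $e_N(F)$ in terms of the tails of $F$, sharply for every tail profile when $s\ne3$. To state its consequence for moments, put $r_s=2$ for $s\le4$ and $r_s=s/(s-2)$ for $s\ge5$. The order of $\sup\{e_N(F):\mathbb E_F|\xi|^r\le1\}$ is as follows.

| | $1<r<r_s$ | $r=r_s$ | $r>r_s$ |
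|---|---|---|---|
| $s\le2$ | $N^{1/r-1}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $s=3$ | $N^{1/r-1}$ | between $N^{-1/2}(\log\log N)^{1/2}$ and $N^{-1/2}\log\log N$ | $N^{-1/2}$ |
| $s=4$ | $N^{1/r-1}$ | $N^{-1/2}(\log N)^{3/4}$ | $N^{-1/2}(\log N)^{1/2}$ |
| $s\ge5$ | $N^{1/r-1}$ | $N^{-2/s}(\log N)^{1/s}$ | $N^{-2/s}$ |

*Table 1: Worst-case convergence rates.*

The upper bounds need no density. Their proof in dimensions $s\ge4$ has two main steps. First, adding a transport potential and taking the Legendre transform reduces convex functions on an arbitrary sample to smooth functions under Lebesgue measure. Second, the gradient images of different parts of the tail share one bounded volume, so their errors cannot all be large at once.

Throughout, $|\cdot|$ is the Euclidean norm, $B$ is its unit ball, and $\|\cdot\|$ is the maximum norm. Positive constants $c,C$, and those implied by $\asymp$, depend only on $s$ unless stated otherwise. We write $\mathcal H$ for the class of convex 1-Lipschitz functions $h$ on $\mathbb R^s$ with $h(0)=0$, and $K=[-8,8]^s$.

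## 2. Historical Survey

For fixed $n$, compact $X$ and costs Lipschitz in $x$, the rate $N^{-1/2}$ is classical under second moment conditions, with constants depending on the problem [16]. Bounds free of $n$ are usually obtained from the Wasserstein metric. Its empirical behaviour is described in [4, 5] for $s=1$, in [9] under moment conditions, and in [7] for every distribution up to logarithmic factors. Its critical dimension is two, where Ajtai, Komlós and Tusnády [1] found the rate $\sqrt{\log N/N}$ for the uniform distribution. Their upper bound holds for every distribution on a square; see [6, 17].

The rate $N^{-\beta}$ for $\beta<1/2-1/r$ and $r>2$ is stated in [11, Theorem 18] in every dimension. It is derived from a bound on $|\varphi(F)-\varphi(G)|$ by a multiple of $\sum_i\int|F_i-G_i|$, where $F_i,G_i$ are the marginals.

**Remark.** That bound needs a restriction when $s\ge2$. The uniform distributions on $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ have equal marginals but different expectations of $|z_1-z_2|$. Corollary 18 gives a sharp replacement for convex costs.

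We recall two results on metric entropy.

**Theorem 1** (Bronshtein [8]). *For $\varepsilon>0$, the class $\mathcal H$ can be partitioned into at most $\exp(C\varepsilon^{-s/2})$ sets of diameter at most $\varepsilon$ in the supremum norm on $K$.*

A class $\mathcal F$ of functions is said to *$\varepsilon$-shatter* points $z_1,\dots,z_M$ if there are levels $c_i$ with the following property. For every $I\subset\{1,\dots,M\}$, some $f\in\mathcal F$ has $f(z_i)\ge c_i+\varepsilon$ for $i\in I$ and $f(z_i)\le c_i$ otherwise. Let $\operatorname{fat}(\varepsilon)$ be the largest such $M$.

**Theorem 2** (Rudelson and Vershynin [15]). *For every finitely supported probability measure $\mu$, the covering numbers of $\mathcal F$ satisfy*
$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,L_2(\mu),\varepsilon)}\,d\varepsilon\le C\int_0^\infty\sqrt{\operatorname{fat}(\varepsilon)}\,d\varepsilon .$$

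For bounded support, Theorem 1 and Dudley's entropy integral give $N^{-1/2}$ for $s\le3$, $N^{-1/2}\log N$ for $s=4$, and $N^{-2/s}$ for $s\ge5$. See [10, 13] for later work on the entropy of convex functions and its statistical use. Adding these bounds over dyadic shells, as in [9], yields the upper bounds in the first column of Table 1 and, for $s\ne4$, in the last. To our knowledge, the exact rate in dimension four and the sharp dependence on the tails for $s\ge2$ were not known.

Several of our tools have predecessors. Smoothing by adding a ball or a quadratic occurs in entropy estimates such as [8]. Sobolev ellipsoids are used for matchings in [17]. Lemma 8 is related to the coverings of [2] and uses exponential tilting as in [12]. Lemma 12 adapts the stopping construction of [1, 17].

## 3. Some Definitions and Auxiliary Assertions

Put $w(0)=0$ and, for $m\ge1$,
$$w(m)=\begin{cases}m^{1/2},&s\le3,\\ (m\log(em))^{1/2},&s=4,\\ m^{1-2/s},&s\ge5,\end{cases}\qquad \kappa_s=\begin{cases}2,&s\le3,\\ s/(s-1),&s\ge4.\end{cases}$$
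For $j\in\mathbb Z$, let $S_j=\{z:2^j<\|z\|\le2^{j+1}\}$, and let $U_j$ be the uniform distribution on this shell. The *tail profile* of $F$ is the sequence $p_j=P_F(S_j)$. Define
$$\Gamma_N(p;\kappa)=\sum_{j:\,Np_j<1}2^jp_j+\frac1N\Big(\sum_{j:\,Np_j\ge1}\big(2^jw(Np_j)\big)^\kappa\Big)^{1/\kappa}.$$

With independent standard normal variables $\gamma_i$, put
$$G(z_1,\dots,z_m)=\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\gamma_ih(z_i).$$
This quantity is continuous and positively homogeneous in the points, and subadditive when they are split into groups. Finally, let
$$D_N(F)=\mathbb E\sup_{h\in\mathcal H}(\mathbb E_F-\mathbb E_{F^N})h .$$

**Lemma 3.** *We have*
$$D_N(F)\le e_N(F)\le \frac CN\,\mathbb E\,G(\xi^1,\dots,\xi^N).$$
*The first inequality remains true if only two-stage linear programs are admitted in $e_N(F)$.*

*Proof.* Under A.1, $|\varphi(F)-\varphi(F^N)|\le\sup_{\mathcal H}|(\mathbb E_F-\mathbb E_{F^N})h|$. Since $0\in\mathcal H$, Gaussian symmetrization gives the second inequality.

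Choose polyhedral functions $h_1=0,h_2,\ldots\in\mathcal H$ that are dense for locally uniform convergence. On the unit simplex of $\mathbb R^n$, put
$$g_0(x,z)=\sum_{k\le n}x_k\big(h_k(z)-\mathbb E_Fh_k\big).$$
If $h_k-\mathbb E_Fh_k=\max_l\ell_{kl}$ with $\ell_{kl}$ affine, this is the value of the second-stage program $\min\{\sum_ky_k: y_k\ge x_k\ell_{kl}(z)\text{ for all }k,l\}$. Moreover,
$$\varphi(F)-\varphi(F^N)=\max_{k\le n}(\mathbb E_F-\mathbb E_{F^N})h_k.$$
The expectation increases to $D_N(F)$ as $n\to\infty$. ∎

We use the Sudakov–Fernique inequality, Dudley's inequality and Gaussian concentration in their standard forms [18], together with two geometric facts.

**Lemma 4** ([3]). *For distinct $z_1,\dots,z_m\in\mathbb R^s$ there are numbers $c_i$ such that each cell*
$$V_i=\{y\in[0,1]^s:\langle y,z_i\rangle-c_i\ge\langle y,z_k\rangle-c_k\text{ for all }k\}$$
*has volume $1/m$.*

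**Lemma 5** ([14, Section 5]). *A log-concave density $\rho$ on $\mathbb R^s$ with mean zero and identity covariance satisfies $\rho\le C$ everywhere, $\rho\ge c$ on $\frac19B$, and $\int e^{c|z|}\rho(z)\,dz\le C$.*

## 4. Convergence Rate – Analysis

### 4.1. Bounded Support

**Lemma 6.** *Let $z_1,\dots,z_m\in[-1,1]^s$ be distinct. To each $h\in\mathcal H$ one can assign a function $u_h$ on $\mathbb R^s$, with 1-Lipschitz gradient and $|u_h(0)|+|\nabla u_h(0)|\le C$, so that*
$$\frac1m\sum_{i=1}^m\big(h(z_i)-h'(z_i)\big)^2\le\int_{[-3,3]^s}(u_h-u_{h'})^2\,dy\qquad(h,h'\in\mathcal H).$$

*Proof.* Take $c_i$ and $V_i$ from Lemma 4 and set
$$\psi(z)=\max_{y\in[0,1]^s}\Big[\langle y,z\rangle-\max_k\big(\langle y,z_k\rangle-c_k\big)\Big].$$
This function is convex and $\sqrt s$-Lipschitz. At $z=z_i$ the maximum is attained by every $y\in V_i$, so $V_i\subset\partial\psi(z_i)$. Adding a common constant to the $c_k$, we arrange that $\psi(0)=0$.

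Let $H=h+\psi+\frac12|\cdot|^2$ and $u_h(y)=\max_z[\langle y,z\rangle-H(z)]$. Since $H$ is 1-strongly convex, $\nabla u_h$ is 1-Lipschitz. Both $u_h(0)=-\min H$ and $\nabla u_h(0)=\arg\min H$ are bounded by $C$.

Choose $a_i\in\partial h(z_i)$. The translate $V_i+a_i+z_i$ lies in $\partial H(z_i)\cap[-3,3]^s$. These translates are pairwise disjoint, because $\nabla u_h=z_i$ on the $i$-th one. For $y$ in that translate,
$$u_h(y)=\langle y,z_i\rangle-H(z_i),\qquad u_{h'}(y)\ge u_h(y)+h(z_i)-h'(z_i).$$
Therefore
$$\frac1m\sum_i\big(h(z_i)-h'(z_i)\big)_+^2\le\int_{[-3,3]^s}(u_{h'}-u_h)_+^2\,dy.$$
Interchange $h$ and $h'$ and add. ∎

**Proposition 7.** *If $\|z_i\|\le R$ for all $i$, then $G(z_1,\dots,z_m)\le CR\,w(m)$.*

*Proof.* We may assume that $R=1$ and that the points are distinct. Multiply $u_h$ by a fixed smooth function supported in $(-4,4)^s$ and equal to 1 on $[-3,3]^s$. Let $\hat u_h(k)$, $k\ge1$, be the coefficients of the product in the real orthonormal trigonometric basis of $[-4,4]^s$, ordered by frequency. The derivatives of the product up to order two are bounded by $C$, so
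$$\sum_kk^{4/s}\hat u_h(k)^2\le C. \tag{1}$$

Write $d(h,h')^2=\sum_i(h(z_i)-h'(z_i))^2$. By Lemma 6 and (1),
$$d(h,h')^2\le m\sum_{k\le m}\big(\hat u_h(k)-\hat u_{h'}(k)\big)^2+\eta^2,\qquad\eta^2=Cm^{1-4/s}.$$
Let $\mathcal H_0$ be a maximal $2\eta$-separated subset of $(\mathcal H,d)$. On $\mathcal H_0$, the term $\eta^2$ can be dropped at the price of a factor 2. The Sudakov–Fernique inequality, followed by Cauchy–Schwarz and (1), gives
$$\mathbb E\max_{\mathcal H_0}\sum_i\gamma_ih(z_i)\le\sqrt{2m}\;\mathbb E\max_{\mathcal H_0}\sum_{k\le m}\gamma_k\hat u_h(k)\le C\sqrt m\Big(\sum_{k\le m}k^{-4/s}\Big)^{1/2}\le Cw(m).$$
Passing from $\mathcal H_0$ to $\mathcal H$ costs at most $2\eta\sqrt m\le Cw(m)$. ∎

### 4.2. Heavy Tails in Dimension at Least Four

Let $S'=\{z:\frac14\le\|z\|\le4\}$, and let $b(h)=\operatorname{vol}\partial h(S')$ be the volume of the gradient image of $S'$. We first show that a function with small $b(h)$ has few nearly affine pieces. For an ellipsoid $E$, the set $2E$ is its dilation about its centre.

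**Lemma 8.** *Let $h\in\mathcal H$ and $0<\delta\le1$. Then $S_0$ can be covered by at most $C\delta^{-s/2}(b(h)+\delta)^{1/2}$ ellipsoids $E$ such that $2E\subset K$ and $h$ differs from an affine function by at most $C\delta$ on $2E$.*

*Proof.* For $y\in\mathbb R^s$, consider the log-concave density on $K$ proportional to $\exp\{(\langle y,z\rangle-h(z))/\delta\}$. Let $\mu(y)$ be its mean and $\Sigma(y)$ its covariance. As in any such exponential family, $\mu$ is a diffeomorphism of $\mathbb R^s$ onto the interior of $K$, with derivative $\Sigma/\delta$. Put
$$E(y)=\mu(y)+\tfrac1{18}\Sigma(y)^{1/2}B,\qquad h^*(y)=\max_{z\in K}[\langle y,z\rangle-h(z)],\qquad|v|_y=|\Sigma(y)^{1/2}v|/\delta .$$

The two density bounds of Lemma 5 show that $2E(y)\subset K$ and
$$0\le h(z)-\langle y,z\rangle+h^*(y)\le C_1\delta\qquad\text{for }z\in2E(y). \tag{2}$$
In coordinates that standardize the distribution at $y$, the distribution at $y'$ is its exponential tilt by a vector of length $|y'-y|_y$. By the exponential moment in Lemma 5, there is $c_0>0$ such that
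$$|y'-y|_y\le c_0\quad\Longrightarrow\quad\mu(y')\in E(y),\quad\tfrac12\Sigma(y)\preceq\Sigma(y')\preceq2\Sigma(y). \tag{3}$$

*The covering.* Choose a maximal family $y_1,\dots,y_M$ in the compact set $\mu^{-1}(\overline{S_0})$ such that the sets $W_k=\{y:|y-y_k|_{y_k}\le c_0/3\}$ are disjoint. For any $y\in\mu^{-1}(S_0)$, the corresponding set around $y$ meets some $W_k$. By (3), $\Sigma(y_k)\preceq4\Sigma(y)$, so $|y-y_k|_{y_k}\le c_0$ and $\mu(y)\in E(y_k)$. Thus the ellipsoids $E(y_k)$ cover $S_0$.

*The count.* We have $\operatorname{vol}W_k=c\,\delta^s\det\Sigma(y_k)^{-1/2}$, and (3) gives $\operatorname{vol}\mu(W_k)\ge c\det\Sigma(y_k)^{1/2}$. The sets $\mu(W_k)$ are disjoint subsets of $K$. With $W=\bigcup_kW_k$, Cauchy–Schwarz yields
$$cM\delta^{s/2}\le\sum_k\big(\operatorname{vol}W_k\cdot\operatorname{vol}\mu(W_k)\big)^{1/2}\le(\operatorname{vol}W\cdot\operatorname{vol}K)^{1/2}.$$
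It remains to prove that $\operatorname{vol}W\le b(h)+C\delta$.

Let $y\in W$ and $z=\mu(y)$. Each coordinate has standard deviation at most 8 under any distribution on $K$, so (3) gives $\frac12\le\|z\|\le\frac52$. Comparing $z$ with $z+y/|y|\in K$ in (2) shows that $|y|\le1+C_1\delta$. Also by (2),
$$h^*(y')\ge h^*(y)+\langle y'-y,z\rangle-C_1\delta\qquad\text{for all }y'.$$

For almost every $y$, the gradient $z'=\nabla h^*(y)$ exists. If $\|z-z'\|\le\frac14$, then $z'\in S'$ is interior to $K$, and $y\in\partial h(S')$. Otherwise $\langle z-z',e\rangle>\frac14$ for a signed coordinate vector $e$. With $\tau=8C_1\delta$ we then get
$$h^*(y+\tau e)+h^*(y-\tau e)-2h^*(y)\ge\tau/4-C_1\delta=\tau/8.$$
This second difference is nonnegative everywhere. Its integral along any line parallel to $e$ is at most $16\tau^2$, because the slope of $h^*$ on that line lies in $[-8,8]$. Hence the points $y\in(1+C_1)B$ of this second kind have volume at most $C\tau$. ∎

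**Lemma 9.** *Let $s\ge4$ and $z_1,\dots,z_m\in S_0$. There is a random variable $Z\ge0$ with $\mathbb EZ\le Cw(m)(\log(em))^{-3/(2s)}$ such that*
$$\sum_i\gamma_ih(z_i)\le C\,b(h)^{1/s}w(m)+Z\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Put $\delta=(\log(em))^{-2}$, and partition $\mathcal H$ into classes $\mathcal H_\alpha$ by Theorem 1 with $\varepsilon=\delta$. Choose $h_\alpha\in\mathcal H_\alpha$ with $b(h_\alpha)\le\inf_{\mathcal H_\alpha}b+\delta$. Set
$$Y_\alpha=\sup_{h\in\mathcal H_\alpha}\sum_i\gamma_i(h-h_\alpha)(z_i).$$

Apply Lemma 8 to $h_\alpha$, and distribute the points among the resulting ellipsoids $E_1,\dots,E_M$, with $m_k$ points assigned to $E_k$. On $2E_k$, all members of $\mathcal H_\alpha$ are within $C\delta$ of the same affine function. Subtract that function and map $E_k$ affinely onto $B$. The resulting functions are convex and bounded by $C\delta$ on $2B$. They are therefore $C\delta$-Lipschitz on $B$, and extend from $B$ to convex $C\delta$-Lipschitz functions on $\mathbb R^s$.

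Subtracting a fixed function does not change an expected supremum, and the values at the centre contribute at most $C\delta\sqrt{m_k}$. Proposition 7 and Hölder's inequality now give
$$\mathbb EY_\alpha\le C\delta\sum_{k\le M}w(m_k)\le C\delta M^{2/s}w(m)\le C\big(b(h_\alpha)+\delta\big)^{1/s}w(m).$$
The asserted inequality thus holds with
$$Z=\max_\alpha\Big|\sum_i\gamma_ih_\alpha(z_i)\Big|+\max_\alpha|Y_\alpha-\mathbb EY_\alpha|+C\delta^{1/s}w(m).$$

By Theorem 1 and Dudley's inequality, the first term has mean at most
$$C\sqrt m\int_0^C\max(\varepsilon,\delta)^{-s/4}\,d\varepsilon\le C\sqrt m\,\delta^{1-s/4}\log(e/\delta).$$
Each $Y_\alpha$ is a $\delta\sqrt m$-Lipschitz function of $(\gamma_i)$. By Gaussian concentration, the second term has mean at most $C\sqrt m\,\delta^{1-s/4}$. For our choice of $\delta$, all three terms satisfy the stated bound. ∎

**Proposition 10.** *Let $s\ge4$, and suppose that $m_j$ of the points $z_1,\dots,z_m$ lie in $S_j$. Then*
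$$G(z_1,\dots,z_m)\le CA,\qquad A=\Big(\sum_j\big(2^jw(m_j)\big)^{\kappa_s}\Big)^{1/\kappa_s}.$$

*Proof.* For $h\in\mathcal H$, let $h_j(z)=2^{-j}h(2^jz)$. Then $h_j\in\mathcal H$ and $\partial h_j(S')=\partial h(2^jS')\subset B$. Every point lies in at most five of the sets $2^jS'$, and almost every vector is a subgradient of $h$ at no more than one point. Consequently
$$\sum_jb(h_j)\le5\operatorname{vol}B.$$

Apply Lemma 9 to each nonempty shell, rescaled to $S_0$. Hölder's inequality with exponents $s$ and $\kappa_s$ gives
$$G(z_1,\dots,z_m)\le CA+C\sum_{j:\,m_j\ge1}2^jw(m_j)(\log(em_j))^{-3/(2s)}.$$
Group the last sum according to $k=\lfloor\log_2m_j\rfloor$. If $j(k)$ is the largest index in group $k$, that group contributes at most $C2^{j(k)}w(m_{j(k)})(k+1)^{-3/(2s)}$. Since $\sum_k(k+1)^{-3/2}<\infty$, Hölder's inequality bounds the total by $CA$. ∎

### 4.3. Heavy Tails in Dimension at Most Three

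**Proposition 11.** *Let $A=(\sum_i|z_i|^2)^{1/2}$. Then $G(z_1,\dots,z_m)\le CA$ for $s\le2$, and $G(z_1,\dots,z_m)\le CA\log\log(16m)$ for $s=3$.*

*Proof.* Points at the origin may be discarded. Let $\mathcal F$ consist of the functions $h(z)/|z|$, $h\in\mathcal H$. They take values in $[-1,1]$.

Suppose that $\mathcal F$ $\varepsilon$-shatters $v_1,\dots,v_M$, with $\varepsilon\le2$. For each $i$ there is $h_i\in\mathcal H$ with $h_i(v_i)\ge(c_i+\varepsilon)|v_i|$ and $h_i(v_k)\le c_k|v_k|$ for $k\ne i$. Choose $y_i\in\partial h_i(v_i)$. Adding two subgradient inequalities gives
$$\langle y_i-y_k,v_i-v_k\rangle\ge\varepsilon(|v_i|+|v_k|)\qquad(i\ne k). \tag{4}$$

The caps
$$y_i+\{a\in B:\langle a,v_i\rangle>(1-\varepsilon)|v_i|\}$$
are pairwise disjoint. Indeed, if $y_i+a_i=y_k+a_k$ were a common point, the left side of (4) would equal
$$\langle a_k-a_i,v_i\rangle+\langle a_i-a_k,v_k\rangle<\varepsilon(|v_i|+|v_k|).$$
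Each cap lies in $2B$ and has volume at least $c\varepsilon^{(s+1)/2}$. Hence $\operatorname{fat}(\varepsilon)\le C\varepsilon^{-(s+1)/2}$.

Use Dudley's inequality and Theorem 2, with the measure giving mass $|z_i|^2/A^2$ to $z_i$. We obtain
$$G(z_1,\dots,z_m)\le CA\int_0^2\sqrt{\operatorname{fat}(\varepsilon)}\,d\varepsilon. \tag{5}$$
The integral is finite for $s\le2$.

For $s=3$, the points with $|z_i|\le A/\sqrt m$ contribute at most $CA$, by Proposition 7. The others lie in $J\le C\log(em)$ shells. By Theorem 1 and scaling, an $\varepsilon$-shattered subset of one shell has at most $C\varepsilon^{-3/2}$ points. On the union of the $J$ shells, therefore,
$$\operatorname{fat}(\varepsilon)\le C\min(\varepsilon^{-2},J\varepsilon^{-3/2}),$$
and the integral in (5) is at most $C\log(eJ)$. ∎

### 4.4. Lower Bounds

We construct test functions from the sample. Let $s\ge3$, $\nu\in\{1,2\}$ and $d=s-1+\nu$. For a multi-index $\alpha$, put $[\alpha]=\alpha_1+\dots+\alpha_{s-1}+\nu\alpha_s$.

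**Lemma 12.** *Let $T:[0,1]^s\to\mathbb R^s$ be continuous and injective, let $a=a(\theta_s)$ be positive and continuous, and let $\sigma>0$. Suppose that*

1. *$P_F$ dominates the image under $T$ of the measure $\sigma^2a^{-2}\,d\theta$;*
2. *$\mathcal K$ is a nonempty finite set of nonnegative integers, with maximum $\bar k$, and $a^2\le N\sigma^22^{-d\bar k}$.*

*Then, on an extension of the probability space, there is a random smooth function $u$ with compact support in $(0,1)^s$ such that*
$$|\partial^\alpha u|\le C2^{\bar k([\alpha]-2)_+}\qquad\text{for }[\alpha]\le4, \tag{6}$$
*and $f=(au)\circ T^{-1}$, extended by zero, satisfies*
$$N\,\mathbb E(\mathbb E_F-\mathbb E_{F^N})f\ge c\,\sigma\sqrt{N/|\mathcal K|}\sum_{k\in\mathcal K}2^{k(d/2-2)}. \tag{7}$$

*Proof.* Generate the sample as a mixture. Each observation is either *marked* and equal to $T(\theta^i)$, with $\theta^i$ coming from the measure in assumption 1, or comes from the remainder of $P_F$. Let $\mathcal A_k$ be the $\sigma$-field generated by the marks, the unmarked observations, all coordinates of the $\theta^i$ except the first, and the first $k$ binary digits of each $\theta_1^i$.

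At level $k$, divide the cube into $2^{dk}$ boxes with sides $2^{-k},\dots,2^{-k},2^{-\nu k}$. Fix a nonzero smooth function $\omega(\theta)=\omega_1(\theta_1)\omega_2(\theta_2,\dots,\theta_s)$ with compact support in $(0,1)^s$, where $\omega_1$ is odd about $\frac12$ and $\int_0^{1/2}\omega_1>0$. For a box $Q$ of level $k$, let $\omega_Q$ be its affine copy on $Q$, and put
$$\Delta_Q=\mathbb E\Big[\sum_{i\text{ marked}}(a\omega_Q)(\theta^i)\,\Big|\,\mathcal A_{k+1}\Big].$$

Given $\mathcal A_k$, this variable is symmetric. It is a sum of $N$ independent identically distributed terms bounded by $C\max a$, and $\mathbb E\Delta_Q^2=cN\sigma^22^{-dk}$. Assumption 2 gives $\mathbb E\Delta_Q^4\le C(\mathbb E\Delta_Q^2)^2$. By Hölder's inequality,
$$\mathbb E|\Delta_Q|\ge c_1(\mathbb E\Delta_Q^2)^{1/2}.$$

Let $\varepsilon=c_2|\mathcal K|^{-1/2}$ with $c_2$ small, and let $u_0=0$. Put $u_{k+1}=u_k$ for $k\notin\mathcal K$, and otherwise
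$$u_{k+1}=u_k-\varepsilon4^{-k}\sum_{Q\text{ of level }k}\chi_Q\operatorname{sgn}(\Delta_Q)\,\omega_Q .$$
Here $\chi_Q=1$ if $|\partial^\alpha u_k|\le1$ at the centre of $Q$ for all $[\alpha]=2$, and $\chi_Q=0$ otherwise. Set $u=u_{\bar k+1}$.

For $[\alpha]\ne2$, (6) follows by summing a geometric series. For $[\alpha]=2$, the oscillation of $\partial^\alpha u_k$ on a box of level $k$ is at most $C\varepsilon\sum_{l<k}2^{l-k}\le C\varepsilon$. Considering the last box with $\chi_Q=1$ that contains a given point, we get $|\partial^\alpha u|\le1+C\varepsilon$.

The sequence $(u_k)$ is an $(\mathcal A_k)$-martingale. Thus $\mathbb E(\partial^\alpha u_k(\theta))^2\le C\varepsilon^2|\mathcal K|$ for $[\alpha]=2$. For small $c_2$, Chebyshev's inequality gives $P(\chi_Q=0)\le c_1^2/4$. By Cauchy–Schwarz,
$$\mathbb E\chi_Q|\Delta_Q|\ge\tfrac12c_1(\mathbb E\Delta_Q^2)^{1/2}.$$

Since $\mathbb E[u\mid\mathcal A_0]=0$, neither $\mathbb E_Ff$ nor the unmarked observations contribute to the left side of (7). That side therefore equals $\varepsilon\sum_{k\in\mathcal K}4^{-k}\sum_Q\mathbb E\chi_Q|\Delta_Q|$, which proves (7). ∎

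To turn such functions into convex ones, use the coordinates
$$z=(v,1)/t,\qquad v\in[-1,1]^{s-1},\quad t>0,\qquad dz=t^{-s-1}\,dv\,dt.$$
If $\phi(v,t)$ is convex and $C^1$ on a box $\Omega$, its perspective $\phi(v,t)/t$ is a convex function of $z$ on the corresponding convex region. Its gradient is $(\nabla_v\phi,\ \phi-\langle v,\nabla_v\phi\rangle-t\partial_t\phi)$. Call such a $\phi$ *admissible* if $|\phi|+|\nabla_v\phi|+|t\partial_t\phi|\le C$.

Suppose that $\phi_0$ is deterministic, that $\phi_1$ is random with compact support in the interior of $\Omega$, and that $\phi_0$ and $\phi_0+\phi_1$ are admissible. Extend $\phi_0/t$ to a convex Lipschitz function $h_0$ on $\mathbb R^s$ by taking the supremum of its tangent planes. Then $h_0+\phi_1/t$ is $C$-Lipschitz and locally convex everywhere, hence convex. The error for $h_0$ has mean zero, so
$$D_N(F)\ge c\,\mathbb E(\mathbb E_F-\mathbb E_{F^N})(\phi_1/t). \tag{8}$$

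**Proposition 13.** *Let $s\ge1$, $0<\lambda\le1$ and $q_j\ge0$. If $P_F\ge\lambda\sum_jq_jU_j$, then $D_N(F)\ge c(s,\lambda)\,\Gamma_N(q;\kappa_s)$.*

*Proof.* Constants in this proof may depend on $\lambda$.

*Linear test functions.* Mark the observations that come from the symmetric component $\lambda\sum_jq_jU_j$, and let $M_j$ of them lie in $S_j$. Khintchine's inequality, applied to their signs, gives
$$ND_N(F)\ge\mathbb E\Big|\sum_i(\xi^i-\mathbb E\xi)\Big|\ge c\,\mathbb E\Big(\sum_j4^jM_j\Big)^{1/2}.$$
The square root is at least $\frac12\sum_j2^j\mathbf 1\{M_j\ge1\}$. By Jensen's inequality, its mean is also at least $(\sum_j4^j(\mathbb E\sqrt{M_j})^2)^{1/2}$. Since $M_j$ is binomial with mean $\lambda Nq_j$,
$$ND_N(F)\ge c\sum_j2^j\min(1,Nq_j)+c\Big(\sum_{Nq_j\ge1}4^jNq_j\Big)^{1/2}.$$
This proves the assertion for $s\le3$. For $s\ge4$, it accounts for all shells with $Nq_j<m_0$, where $m_0$ is a large constant.

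*The remaining shells, for $s\ge4$.* Among the indices with $Nq_j\ge m_0$, keep only the largest one for each value of $\lfloor\log_2(Nq_j)\rfloor$. Call the resulting finite set $\mathcal J$; we may assume it is nonempty. Put
$$A_j=2^jw(Nq_j),\qquad A=\Big(\sum_{\mathcal J}A_j^{\kappa_s}\Big)^{1/\kappa_s}.$$
The discarded terms are dominated by geometric series, so it suffices to prove $ND_N(F)\ge cA$.

For $j\in\mathcal J$, define
$$b_j=(A_j/A)^{\kappa_s}+(Nq_j)^{-1/(s-1)},\qquad L_j=\lceil b_j^{-1/2}\rceil .$$
Then $\sum_{\mathcal J}b_j\le C$ and $L_j^{-2}\asymp b_j$. Split $[-1,1]^{s-1}\times[2^{-j-1},2^{-j}]$ into $L_j^{s-1}$ equal boxes by cutting each $v$-coordinate into $L_j$ parts. For each box, $P_F$ dominates $\pi_j$ times the image of the uniform distribution on it, where
$$\pi_j=cq_jL_j^{1-s},\qquad N\pi_j\ge c(Nq_j)^{1/2}\ge4.$$

Parametrize each box by the unit cube, and apply Lemma 12 with $\nu=1$, $a=1/t$ and $\sigma^2=4^j\pi_j$. Among the levels with $2^{sk}\le N\pi_j/4$, use all if $s=4$ and only the largest if $s\ge5$. The right side of (7) is then at least $c2^jw(N\pi_j)$.

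Let $\phi_1$ equal $L_j^{-2}u$ on each such box. By (6), its Hessian there is bounded below by $-C\operatorname{diag}(I,4^jL_j^{-2})$. Take
$$\phi_0=C_2\Big(|v|^2+\sum_{j\in\mathcal J}L_j^{-2}(2-2^jt)_+^2\Big)$$
with $C_2$ large. Since $\sum L_j^{-2}\le C$, both $\phi_0$ and $\phi_0+\phi_1$ are admissible on $[-1,1]^{s-1}\times(0,\infty)$. Now (8) gives
$$ND_N(F)\ge c\sum_{\mathcal J}L_j^{s-3}\,2^jw(N\pi_j)\ge c\sum_{\mathcal J}L_j^{-2/s}A_j\ge c\sum_{\mathcal J}(A_j/A)^{\kappa_s/s}A_j=cA,$$
because $1+\kappa_s/s=\kappa_s$. ∎

In dimension three, the logarithm of the radius can serve as a coordinate of weight $\nu=2$. The effective dimension $d$ is then the critical value four.

**Proposition 14.** *Let $s=3$ and $J\ge2$. There is a probability measure $P_J$ with second moment at most 3 such that $P_F\ge\sigma^2P_J$ and $N\sigma^2\ge J^2e^{2J}$ imply*
$$D_N(F)\ge c\,\sigma\sqrt{(\log J)/N}.$$

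*Proof.* Define $T$ by $v=(\theta_1,\theta_2)$ and $t=e^{-J\theta_3}$. Let $P_J$ be the image of $t^2\,d\theta$, with the missing mass placed at the origin. Its second moment is $\int(1+|v|^2)\,d\theta\le3$.

Apply Lemma 12 with $\nu=2$, $a=1/t$ and $\mathcal K=\{k\ge0:4^k\le J\}$. Since $d=4$, the right side of (7) is at least $c\sigma\sqrt{N\log J}$.

Regard $\phi_1=u$ as a function of $(v,t)$. By (6),
$$|\nabla_v^2\phi_1|\le C,\qquad|\nabla_v\partial_t\phi_1|=\frac{|\nabla_v\partial_3u|}{Jt}\le\frac C{\sqrt J\,t},\qquad|\partial_t^2\phi_1|\le\frac{|\partial_3u|}{Jt^2}+\frac{|\partial_3^2u|}{J^2t^2}\le\frac C{Jt^2}.$$
The function $\phi_0=C_2(|v|^2-J^{-1}\log t)$ has Hessian $C_2\operatorname{diag}(2I,1/(Jt^2))$. For large $C_2$, both $\phi_0$ and $\phi_0+\phi_1$ are therefore admissible on $[0,1]^2\times[e^{-J},1]$. Apply (8). ∎

## 5. Main Results

In this section A.2 is assumed and $F$ has a finite mean. By Lemma 3, every lower bound on $e_N$ already holds within the class of two-stage linear programs.

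**Theorem 15.** *Let $F$ have tail profile $p$, and let $N\ge1$.*

1. *If $s\ne3$, then $e_N(F)\le C\,\Gamma_N(p;\kappa_s)$.*
2. *If $s=3$, then $e_N(F)\le C\,\Gamma_N(p;2)\log\log(16N)$.*
3. *For every $s$, $e_N(F)\le C\,\Gamma_N(p;1)$.*
4. *If $P_F\ge\lambda\sum_jp_jU_j$ for some $\lambda\in(0,1]$, then $e_N(F)\ge c(s,\lambda)\,\Gamma_N(p;\kappa_s)$.*

*In particular, for $s\ne3$, the supremum of $e_N(F)$ over distributions with profile $p$ is of exact order $\Gamma_N(p;\kappa_s)$. One distribution attains this order for all $N$.*

*Proof.* Use Lemma 3. Observations in shells with $Np_j<1$ contribute at most the sum of their norms to $G$. This gives the first sum in $\Gamma_N$.

To the other observations apply Proposition 10 or 11 for assertions 1 and 2. For assertion 3, apply Proposition 7 shell by shell. The number $m_j$ of observations in $S_j$ is binomial, and $w(m_j)\le w(Np_j)(1+m_j/(Np_j))$ when $Np_j\ge1$. Hence $\mathbb Ew(m_j)^\kappa\le Cw(Np_j)^\kappa$ for $1\le\kappa\le2$. Jensen's inequality completes the upper bounds.

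Assertion 4 is Proposition 13. The distribution $\sum_jp_jU_j$, completed by an atom at the origin, satisfies it with $\lambda=1$. ∎

**Theorem 16.** *For $r>1$ and $N\ge16$, the quantity $\sup\{e_N(F):\mathbb E_F|\xi|^r\le1\}$ has the order given in Table 1, with constants depending on $s$ and $r$. For $(s,r)=(3,2)$, it lies between the two orders given there.*

*Proof.* *Upper bounds.* The moment condition gives $\sum_j2^{jr}p_j\le1$, so $p_j\le\min(1,2^{-jr})$. The first sum in $\Gamma_N$ is therefore at most $\sum_j2^j\min(N^{-1},2^{-jr})\le CN^{1/r-1}$. In the second sum, only indices with $2^{jr}\le N$ occur, and those with $j\le0$ contribute at most $Cw(N)/N$.

For $r\ne r_s$, use Theorem 15(3). The sum of $2^jw(N2^{-jr})$ over the remaining indices is at most $Cw(N)$ if $r>r_s$, and at most $CN^{1/r}$ if $r<r_s$.

For $r=r_s$, we have $2^jw(Np_j)\le w(N)(2^{jr}p_j)^{1/r}$, and $O(\log N)$ indices remain. Hölder's inequality gives
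$$\Gamma_N(p;\kappa_s)\le C\,\frac{w(N)}N(\log N)^{1/\kappa_s-1/r_s}. \tag{9}$$
The exponent is $0$ for $s\le3$ and $1/s$ for $s\ge4$. Apply Theorem 15(1) and (2).

*Lower bounds.* By scaling, it suffices to find distributions with bounded $r$-th moment, and we may assume that $N$ is large. Use Theorem 15(4) with the following profiles, placing any remaining mass at the origin.

- For $r>r_s$, take $p_0=1$.
- For $r<r_s$, take $p_j=1/N$ for a single index with $2^j\asymp N^{1/r}$.
- For $r=r_s$, take $p_j=2^{-jr}/J$ for $1\le j\le J=\lfloor(\log_2N)/(2r)\rfloor$. This attains the order in (9).

For $(s,r)=(3,2)$, use instead Proposition 14 with $\sigma=1$ and $J=\frac14\log N$. ∎

The next theorem identifies the dimensions in which the rate $N^{-1/2}$ is equivalent to finite variance, that is, to the classical central limit theorem for $\xi$.

**Theorem 17.** *If $s\le2$, then for every $F$ and $N$,*
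$$e_N(F)\asymp\mathbb E\Big|\frac1N\sum_{i=1}^N\xi^i-\mathbb E_F\xi\Big|.$$
*In particular, $e_N(F)=O(N^{-1/2})$ if and only if $\mathbb E_F|\xi|^2<\infty$. If $s\ge3$, there is a distribution with finite variance for which $\sqrt N\,e_N(F)\to\infty$.*

*Proof.* Since $e_N$ is invariant under translations, assume $\mathbb E_F\xi=0$. Linear test functions give the lower bound. For $s\le2$, Lemma 3, Proposition 11 and the Marcinkiewicz–Zygmund inequality give
$$Ne_N(F)\le C\,\mathbb E\Big(\sum_i|\xi^i|^2\Big)^{1/2}\asymp\mathbb E\Big|\sum_i\xi^i\Big|.$$
By Jensen's inequality, the law of large numbers and Fatou's lemma, the middle expression is $O(\sqrt N)$ exactly when the variance is finite.

For $s=3$, take $P_F=\sum_{l\ge1}2^{-l}P_{J_l}$ with $J_l=\exp(4^l)$. Its second moment is at most 3, and Proposition 14 gives $\liminf_N\sqrt N\,e_N(F)\ge c2^{l/2}$ for every $l$. For $s\ge4$, take $P_F=U_0$. ∎

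Finally, we determine the price of using only the marginal distributions.

**Corollary 18.** *For every $F$ and $N$,*
$$e_N(F)\le C\,\frac{w(N)}{\sqrt N}\sum_{i=1}^s\mathbb E\int_{-\infty}^{\infty}|F_i(t)-F_i^N(t)|\,dt .$$
*The factor $w(N)/\sqrt N$ equals $1$ for $s\le3$, $\sqrt{\log(eN)}$ for $s=4$, and $N^{1/2-2/s}$ for $s\ge5$. Its order cannot be reduced.*

*Proof.* Translate so that every coordinate has median zero, and put $\beta(p)=\min(p,\sqrt{p/N})$. By Theorem 15(3),
$$e_N(F)\le C\,\frac{w(N)}{\sqrt N}\sum_j2^j\beta(p_j).$$
The mean deviation of the binomial distribution satisfies
$$\mathbb E|F_i^N(t)-F_i(t)|\ge c\,\beta\big(\min\{F_i(t),1-F_i(t)\}\big);$$
see [5, Section 3]. For $2^{j-1}<t<2^j$, we have $p_j\le\sum_i[1-F_i(t)+F_i(-t)]$. Since $\beta$ is increasing and subadditive, integrating over these intervals proves the inequality.

For $P_F=U_0$, the sum over the marginals is $O(N^{-1/2})$, while $e_N(F)\ge cw(N)/N$. ∎

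## 6. Examples

**Normal and Student distributions.** For a nondegenerate normal distribution in $\mathbb R^4$, Proposition 13 and Theorem 16 give the exact order $\sqrt{\log N/N}$.

The standard multivariate Student distribution with $\alpha>1$ degrees of freedom has $p_j$ of order $\min(2^{js},2^{-j\alpha})$, and satisfies the hypothesis of Theorem 15(4). With constants depending on $s$ and $\alpha$, the order of $e_N(F)$ is $N^{1/\alpha-1}$ for $\alpha<r_s$ and $w(N)/N$ for $\alpha>r_s$. For $\alpha=r_s$ it is

- $N^{-1/2}(\log N)^{1/2}$ if $s\le2$;
- $N^{-1/2}(\log N)^{5/4}$ if $s=4$;
- $N^{-2/s}(\log N)^{1-1/s}$ if $s\ge5$.

**A single slow problem.** The linear programs of Lemma 3 may grow with $N$. If only continuity in $x$ is required, one problem suffices.

Let $s\ge5$ and $P_F=U_0$. The nonlinear test functions in Proposition 13, normalized to lie in $\mathcal H$, then agree outside $[-2,2]^s$ with one function independent of $N$. The set of all members of $\mathcal H$ with this property is convex and compact in the supremum metric. By the Hahn–Mazurkiewicz theorem, it is a continuous image $x\mapsto h_x$ of $X=[0,1]$.

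The cost $g_0(x,z)=h_x(z)-\mathbb E_Fh_x$ is uniformly continuous and satisfies A.1. For large $N$, the error $\varphi(F)-\varphi(F^N)$ has mean at least $cN^{-2/s}$. Its variance is $O(1/N)$ by the Efron–Stein inequality. Hence $N^\beta|\varphi(F)-\varphi(F^N)|\to\infty$ in probability for $\beta>2/s$. The dimension-free statement of [11, Theorem 18] therefore needs a restriction on $s$, even for convex costs and bounded support.

## 7. Conclusion

For costs convex and Lipschitz in the random factor, and for $s\ne3$, the worst-case error for a given tail profile is now known up to constants. In dimensions one and two, the optimal value is estimated as accurately as the mean. From dimension four on, the contributions of the well-sampled dyadic shells combine in the $\ell_{s/(s-1)}$ norm. In dimension four, each also carries the square root of a logarithm.

Dimension three is settled only up to an iterated logarithm. Under a second moment we expect the lower bound $N^{-1/2}(\log\log N)^{1/2}$ to be the true order, but we have not proved this. Dependent samples and constraints depending on the distribution are not treated here.
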